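\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Me}{M_{\rm e}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{Maximizing Reaction with Entropy:\\ A Sharp Temperature Threshold for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khan and Li proposed to distribute a given amount of catalyst in a three-dimensional domain by maximizing the total reaction flux, regularized by an entropy with inverse temperature $\beta$ and a gradient penalty with coefficient $\ve$. They proved that a maximizer exists. For the Michaelis--Menten kinetics, we show that their theorem can be improved to uniqueness, for all domains, all boundary values and all $\ve$, if and only if $\beta\le 2$. In that range the functional is strictly concave. For every $\beta>2$ and every integer $n\ge2$, and for any total amount of catalyst and any rate of substrate loss, we construct a ball with finitely many spherical holes, $n$ of which supply the substrate, with the following property. For all sufficiently small $\ve\ge0$, the functional has at least $n$ global maximizers, which break the symmetry of the data, and at least $2^n-n$ local maximizers that are not global. The unregularized functional, by contrast, is known to have no critical point. The proof reduces the problem to an explicit function of $n$ variables by homogenization and a thin-layer limit.

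\vspace{2mm}
\noindent\textbf{Key words.} Catalyst distribution, Michaelis--Menten kinetics, entropy, non-uniqueness, symmetry breaking, perforated domains.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}
\label{s:Intro}

A catalyst can only convert the substrate that reaches it. The output of a reaction therefore depends on where the catalyst is placed, and the best placement has been studied both for industrial pellets \cite{MGV} and for enzymes in cells \cite{BTG,BTHG}. Thermal motion works against any such placement. Khan and Li \cite{KL1} introduced a variational model that contains both effects and proved that it has a maximizer. We ask whether the model selects one distribution or several.

Let $\Omega\subset\R^3$ be a bounded smooth domain, let $\Me,\sigma>0$, and let $g\ge0$ be a boundary value. The admissible catalyst concentrations form the set
\[
\cE=\Big\{u\in L^2(\Omega):\ u\ge0 \mbox{ a.e.\ and } \int_\Omega u\,dx=\Me\Big\}.
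\]
Each $u\in\cE$ determines a substrate concentration $\rho=\rho_u\ge0$ through
\begin{equation}
\label{BVP}
\left\{
\begin{aligned}
&-\Delta\rho+\sigma\rho+uf(\rho)=0 &&\quad\mbox{in }\Omega,\\
&\rho=g &&\quad\mbox{on }\partial\Omega,
\end{aligned}
\right.
\qquad\mbox{where } f(s)=\frac{s}{1+s}
\end{equation}
is the dimensionless Michaelis--Menten law. The reaction flux and its regularization are
\begin{equation}
\label{Jhat}
J[u]=\int_\Omega uf(\rho_u)\,dx,\qquad
\hat J_\ve[u]=J[u]-\frac1\beta\int_\Omega u\log u\,dx-\frac\ve2\int_\Omega|\nabla u|^2\,dx.
\end{equation}
Here $\beta>0$ is an inverse temperature, and $\ve>0$ is meant to be small. We also allow $\ve=0$.

It is proved in \cite{KL1} that $J$ has no local maximizer in $\cE$, while $\hat J_\ve$ has a global maximizer for $\ve>0$. The sequel \cite{KL2} shows that $J$ has no critical point at all. It also shows that $J$ is strictly concave for the linear law $f(s)=s$, so that the maximizer of $\hat J_\ve$ is unique in that case. For the Michaelis--Menten law, \cite{KL2} gives an example in which $J$ is not concave, and raises the possibility that a regularized model has several stable states. As far as we know, no such example has been found. We determine the exact range of $\beta$ in which one exists.

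First, we show that for $\beta\le2$ the functional $\hat J_\ve$ is strictly concave, whatever $\Omega$, $g$, $\sigma$, $\Me$ and $\ve\ge0$ are; cf.\ Theorem~\ref{t:unique}. It then has exactly one local maximizer. This follows quickly from the formula for the second variation in \cite{KL1}, by completing a square.

Second, and this is our main result, we show that the number $2$ cannot be increased; cf.\ Theorem~\ref{t:main}. Given $\beta>2$, $\sigma>0$, $\Me>0$ and $n\ge2$, we construct a domain $\Omega$ and a boundary value $g$ with $n$-fold rotational symmetry such that, for all sufficiently small $\ve\ge0$, the functional $\hat J_\ve$ has
\[
\mbox{at least $n$ global maximizers and at least $2^n-n$ non-global local maximizers.}
\]
No global maximizer is symmetric, and the $2^n$ states are separated by barriers whose size is bounded below independently of $\ve$. The domain is a ball with finitely many spherical holes. The boundary value is a positive constant on $n$ of the holes and is zero on the rest of the boundary.

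The construction consists of $n$ identical cells that compete for the catalyst. Each cell has a small source at its center. Around the source lies a core, where the catalyst is saturated and consumes nearly all of the substrate. The remainder leaks through an absorbing sieve into a thin outer layer, where $\rho$ is of order one. Taking catalyst out of the core raises $\rho$ in the layer, and because of saturation this dependence is asymptotically linear. Once the catalyst in the layer is distributed optimally, the layer contributes to $\hat J_0$ a positive multiple of the integral of the Boltzmann factor $e^{\beta f(\rho)}$. Now
\begin{equation}
\label{boltz}
\frac{d^2}{ds^2}\,e^{\beta f(s)}=\frac{\beta\,(\beta-2-2s)}{(1+s)^4}\,e^{\beta f(s)},
\end{equation}
which is positive for some $s\ge0$ exactly when $\beta>2$. For such $\beta$ the layer gives increasing returns, and we choose the scales so that each cell becomes bistable. The precise statement is Theorem~\ref{t:reduce}, which reduces $\hat J_0$ to a function of $n$ real variables.

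Non-uniqueness in semilinear optimal control has been established by Pighin \cite{Pighin} and by Christof and Hafemeyer \cite{CH}. Their functionals are of tracking type, and their arguments use the freedom to choose the target. The functional \eqref{Jhat} has no target and no adjustable linear term, so a lack of concavity does not by itself produce a second maximizer. In the other direction, Ahmad Ali, Deckelnick and Hinze \cite{ADH} obtain uniqueness in tracking problems when the adjoint state is small in comparison with the regularization. Two of our tools are classical. The sieve is treated with the oscillating test functions of Cioranescu and Murat \cite{CM}, and local maximizers are obtained from a limit functional by the argument of Kohn and Sternberg \cite{KS}. Bistable units that share a conserved quantity also appear in models of many-particle storage systems \cite{DGH}. Our contribution is the design of a cell that is bistable for every $\beta>2$.

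We stress that the threshold concerns the class of all domains and boundary values. Our example depends on $\beta$, its boundary value is large, and its range of $\ve$ is not explicit. We do not determine the threshold of a given domain.

Section~\ref{s:Prelim} collects what we need from \cite{KL1,KL2} and provides a truncation lemma. Section~\ref{s:Unique} treats $\beta\le2$. In section~\ref{s:Perf} we define the perforated domains and let the holes shrink, and in section~\ref{s:Layer} we let the layer shrink. Section~\ref{s:Multi} contains the main theorem and its proof.

\section{Preliminary Results}
\label{s:Prelim}

We work under the following hypotheses, which are those of \cite{KL1} except that $\ve$ may vanish:
\begin{compactenum}
\item[(A1)] $\Omega\subset\R^3$ is bounded, open and connected, and $\partial\Omega$ is of class $C^2$;
\item[(A2)] $\Me$, $\sigma$ and $\beta$ are positive, $\ve\ge0$, and $f(s)=s/(1+s)$;
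\item[(A3)] $g\in H^2(\Omega)$ is nonnegative and does not vanish identically on $\partial\Omega$.
\end{compactenum}
The domain of $\hat J_\ve$ is $\cE_\ve:=\cE\cap H^1(\Omega)$ if $\ve>0$, and $\cE_0:=\cE$ if $\ve=0$. We write $|\cdot|$ for volume or surface area, $\chi_X$ for the characteristic function of $X$, and $B(x,r)$ for an open ball.

\begin{definition}
A function $u\in\cE_\ve$ is a local maximizer of $\hat J_\ve$ if $\hat J_\ve[w]\le\hat J_\ve[u]$ for all $w\in\cE_\ve$ in some $L^1(\Omega)$-neighborhood of $u$.
\end{definition}

Such a function is also a local maximizer for the norm of $L^2(\Omega)$, which is the one used in \cite{KL1}.

The next proposition is contained in Theorem~2.1, Lemma~4.1 and Theorems~4.1--4.3 of \cite{KL1}, and in Proposition~2.1 of \cite{KL2}.

\begin{proposition}
\label{p:KL}
\begin{compactenum}
\item[\rm(1)] For each nonnegative $u\in L^2(\Omega)$, the problem \eqref{BVP} has exactly one nonnegative weak solution $\rho_u$. It belongs to $H^2(\Omega)$ and is positive in $\Omega$. The functional $J$ is sequentially continuous on $\cE$ for the weak convergence in $L^2(\Omega)$.
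\item[\rm(2)] Let $u_0,u_1\in\cE$, $v=u_1-u_0$, $u_t=u_0+tv$ and $\rho_t=\rho_{u_t}$. Then $t\mapsto J[u_t]$ is of class $C^2$ on $(0,1)$. For each $t\in(0,1)$ there are $q_t,\hat\psi_t\in H^2(\Omega)$, with $0\le q_t\le1$, such that
\begin{align}
\label{first}
\frac{d}{dt}J[u_t]&=\int_\Omega q_t f(\rho_t)\,v\,dx,\\
\label{second}
\frac{d^2}{dt^2}J[u_t]&=\int_\Omega q_t\left[2vf'(\rho_t)\hat\psi_t+u_tf''(\rho_t)\hat\psi_t^2\right]dx.
\end{align}
\end{compactenum}
\end{proposition}

In the notation of \cite{KL1}, $q_t=1-\psi_{u_t}$ and $\hat\psi_t=\hat\psi_{u_t,v}$.

For $K>0$, let $\cE^K=\{u\in\cE: u\le K \mbox{ a.e.}\}$. Because $f\le1$, nothing is lost by working in this smaller class.

\begin{lemma}
\label{l:trunc}
Let $K\ge e^\beta\Me/|\Omega|$. There is a map $\Pi:\cE\to\cE^K$, equal to the identity on $\cE^K$, such that
\[
\|\Pi u-\Pi w\|_{L^1(\Omega)}\le2\|u-w\|_{L^1(\Omega)}\qquad\forall u,w\in\cE.
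\]
It commutes with the isometries of $\Omega$. If $u\in\cE_\ve$, then $\Pi u\in\cE_\ve$ and $\hat J_\ve[\Pi u]\ge\hat J_\ve[u]$.
\end{lemma}

\begin{proof}
Let $\bar u=\Me/|\Omega|$, and set $u^\lambda=\min\{\max\{u,\lambda\},K\}$ for $0\le\lambda\le\bar u$. The integral of $u^\lambda$ is continuous in $\lambda$. It is at most $\Me$ for $\lambda=0$ and at least $\Me$ for $\lambda=\bar u$. Choose $\lambda$ so that it equals $\Me$, and let $\Pi u=u^\lambda$. Since $u^\lambda$ is nondecreasing in $\lambda$, the function $\Pi u$ does not depend on this choice. It follows that $\Pi$ fixes $\cE^K$ and commutes with isometries.

If $\Pi u=u^\lambda$ and $\Pi w=w^{\lambda'}$, then $w^\lambda-w^{\lambda'}$ has one sign, and so
\[
\|w^\lambda-w^{\lambda'}\|_{L^1(\Omega)}=\Big|\int_\Omega w^\lambda\,dx-\Me\Big|\le\|w^\lambda-u^\lambda\|_{L^1(\Omega)}\le\|w-u\|_{L^1(\Omega)}.
\]
The Lipschitz bound follows by the triangle inequality.

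Let $m=\int_\Omega(u-K)^+dx=\int_\Omega(\lambda-u)^+dx$ be the mass that is moved. By \eqref{first} and $0\le q_tf(\rho_t)\le1$, we have $J[\Pi u]\ge J[u]-m$. The derivative of $s\log s$ is at least $1+\log K$ on $[K,\infty)$ and at most $1+\log\bar u$ on $(0,\bar u]$. Hence
\[
\int_\Omega u\log u\,dx-\int_\Omega\Pi u\,\log(\Pi u)\,dx\ge m\log(K/\bar u)\ge\beta m.
\]
Finally, if $u\in H^1(\Omega)$, then $\Pi u\in H^1(\Omega)$ and $|\nabla\Pi u|\le|\nabla u|$ a.e.
\end{proof}

\begin{lemma}
\label{l:exist}
Let $K\ge e^\beta\Me/|\Omega|$.
\begin{compactenum}
\item[\rm(1)] If $\mathcal C\subseteq\cE^K$ is weakly closed in $L^2(\Omega)$ and meets $\cE_\ve$, then $\hat J_\ve$ attains its maximum over $\mathcal C\cap\cE_\ve$. Moreover, $\hat J_\ve$ has a global maximizer in $\cE_\ve$.
\item[\rm(2)] For the $L^2(\Omega)$-norm, $\cE^K\cap H^1(\Omega)$ is dense in $\cE^K$, and $\hat J_0$ is continuous on $\cE$.
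\end{compactenum}
\end{lemma}

\begin{proof}
(1) A maximizing sequence is bounded in $L^2(\Omega)$, and also in $H^1(\Omega)$ if $\ve>0$. Along a weakly convergent subsequence, $J$ converges by Proposition~\ref{p:KL}, and the other two terms of $\hat J_\ve$ are upper semicontinuous by concavity. This gives a maximizer over $\mathcal C\cap\cE_\ve$. For $\mathcal C=\cE^K$ it is a global maximizer by Lemma~\ref{l:trunc}.

(2) The Neumann heat semigroup maps $\cE^K$ into $\cE^K\cap H^1(\Omega)$ at positive times and is strongly continuous in $L^2(\Omega)$. This proves the density. The continuity follows from Proposition~\ref{p:KL} and the bound $|s\log s|\le1+s^2$.
\end{proof}

\section{Concavity and Uniqueness of the Maximizer}
\label{s:Unique}

\begin{theorem}
\label{t:unique}
Assume {\rm(A1)--(A3)} and $\beta\le2$. Then $\hat J_\ve$ is strictly concave on $\cE_\ve$. It has exactly one local maximizer, and this is its global maximizer.
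\end{theorem}

\begin{proof}
Let $u_0\ne u_1$ belong to $\cE_\ve$, and use the notation of Proposition~\ref{p:KL}. For $0<t<1$ we have $|v|\le u_t/\min\{t,1-t\}$. In particular $v=0$ a.e.\ on $\{u_t=0\}$, and dominated convergence gives
\[
\frac{d^2}{dt^2}\int_\Omega u_t\log u_t\,dx=\int_{\{u_t>0\}}\frac{v^2}{u_t}\,dx\in(0,\infty).
\]
Since $f'(s)=(1+s)^{-2}$ and $f''(s)=-2(1+s)^{-3}$, we have on $\{u_t>0\}$ the identity
\[
2vf'(\rho_t)\hat\psi_t+u_tf''(\rho_t)\hat\psi_t^2
=\frac{v^2}{2u_t(1+\rho_t)}-\frac{2u_t}{(1+\rho_t)^3}\left(\hat\psi_t-\frac{(1+\rho_t)v}{2u_t}\right)^2.
\]
Together with \eqref{second}, $0\le q_t\le1$ and $\rho_t>0$, this yields
\begin{equation}
\label{half}
\frac{d^2}{dt^2}J[u_t]<\frac12\int_{\{u_t>0\}}\frac{v^2}{u_t}\,dx.
\end{equation}
As $1/\beta\ge1/2$, the function $t\mapsto\hat J_\ve[u_t]$ has a negative second derivative on $(0,1)$. It is continuous on $[0,1]$ by Lemma~\ref{l:exist}(2), and so it is strictly concave there. Thus every local maximizer of $\hat J_\ve$ is global, and there is at most one. One exists by Lemma~\ref{l:exist}(1).
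\end{proof}

\section{Perforated Domains and a Cell Problem}
\label{s:Perf}

In this section we fix an integer $n\ge2$ and numbers $d\in(0,1)$ and $U,R,\sigma>0$. Later, $d$ will be the thickness of the layer, $U$ the typical catalyst concentration in the core, and $R$ the absorption rate of the sieve. The reference cell, its core, its sieve and its layer are
\[
D=B(0,1+d),\qquad B=B(0,1),\qquad S=\partial B,\qquad A=D\setminus\overline B.
\]
On $H^1_0(D)$ we use the inner product
\[
\langle\phi,\varphi\rangle_R=\int_D\nabla\phi\cdot\nabla\varphi\,dx+R\int_S\phi\,\varphi\,dS.
\]
For $h\in L^2(D)$, we define $\cG h\in H^1_0(D)$ by $\langle\cG h,\varphi\rangle_R=\int_Dh\varphi\,dx$ for all $\varphi\in H_0^1(D)$.

\begin{lemma}
\label{l:G}
The operator $\cG$ is symmetric on $L^2(D)$ and preserves order. With an absolute constant $C$,
\[
\|\cG h\|_{L^\infty(D)}\le C\|h\|_{L^2(D)},\qquad \cG\chi_A\le d^2,\qquad \|\cG h\|_{L^1(A)}\le d^2\|h\|_{L^1(D)}.
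\]
\end{lemma}

\begin{proof}
Symmetry follows from the definition. Let $h\ge0$. Testing with the negative part of $\cG h$ gives $\cG h\ge0$, and then $-\Delta\cG h\le h$ weakly. Hence $\cG h\le\cG_0h$, where $\cG_0$ is the inverse of the Dirichlet Laplacian of $D$. The kernel of $\cG_0$ is at most $1/(4\pi|x-y|)$, which gives the first bound. The function $\cG_0\chi_A$ is radial and is constant in $B$. In $A$, its radial derivative has modulus $r^{-2}\int_1^rs^2\,ds\le d$. This gives the second bound. For general $h$ we obtain
\[
\int_A|\cG h|\,dx\le\int_A\cG|h|\,dx=\int_D|h|\,\cG\chi_A\,dx\le d^2\|h\|_{L^1(D)}. \qedhere
\]
\end{proof}

With $r=|x|$, let
\[
P(x)=\frac1{3r}+\frac{r^2}6-\frac12=\frac{(1-r)^2(2+r)}{6r}\quad\mbox{if } 0<r\le1,\qquad P(x)=0\quad\mbox{if } r\ge1.
\]
Then $P\ge0$ and $P\in L^2(D)$. Away from the origin, $P$ is of class $C^{1,1}$ and $\Delta P=\chi_B$. For a nonnegative $u\in L^\infty(D)$, the \emph{cell problem} is to find a nonnegative $\rho\in L^2(D)$ such that
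\begin{equation}
\label{cell}
\rho=UP+\cG\big(U\chi_B-\sigma\rho-uf(\rho)\big).
\end{equation}
This is the equation in \eqref{BVP} with a point source of strength $U|B|$ at the origin, absorption on $S$ at the rate $R$, and the boundary value zero.

There is at most one solution. Indeed, the difference $w=\rho_1-\rho_2$ of two solutions lies in $H_0^1(D)$, and $\langle w,w\rangle_R=-\int_D[\sigma w+u(f(\rho_1)-f(\rho_2))]\,w\,dx\le0$. Existence will come from Theorem~\ref{t:homog}. Since $0\le\rho\le UP+U\cG\chi_B$, we have
\begin{equation}
\label{L2}
\|\rho\|_{L^2(D)}\le CU
\end{equation}
with an absolute constant $C$.

We next realize $n$ copies of \eqref{cell} as a limit of problems of the form \eqref{BVP}. Let $\cR$ be the rotation by $2\pi/n$ about the vertical axis. Choose a point $c_1$ such that the $n$ points $c_i=\cR^{i-1}c_1$ are at mutual distances larger than $4$, and a ball $O=B(0,L)$ with $L>|c_1|+2$. The isometry $x\mapsto\cR^{i-1}(c_1+x)$ carries $D$ and $B$ to sets $D_i$ and $B_i$, and we use it to identify $D_i$ with $D$. The rest of the ball is
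\[
Z=O\setminus\big(\overline{D_1}\cup\dots\cup\overline{D_n}\big).
\]

Let $\tau>0$ be small. Choose maximal subsets $\{y_j\}$ of $S$ and $\{y_j'\}$ of $\partial D$ with mutual distances at least $2\tau$. Let $S_j\subset S$ be the Voronoi cell of $y_j$. Then $S\cap B(y_j,\tau)\subset S_j\subset B(y_j,2\tau)$, so $\pi\tau^2\le|S_j|\le4\pi\tau^2$. Define $r_j\in(0,\tau)$ by
\[
\frac1{r_j}=\frac1\tau+\frac{4\pi}{R|S_j|}.
\]
The reference cell has three kinds of holes:
\[
\mbox{the source } \overline{B(0,\tau)},\qquad\mbox{the sieve holes } \overline{B(y_j,r_j)},\qquad\mbox{the wall holes } \overline{B(y_j',\tau/2)}.
\]
Let $\Omega_{d,\tau}$ be $O$ with the $n$ copies of all these holes removed. For small $\tau$ the holes are pairwise disjoint and lie in $O$. Thus $\Omega_{d,\tau}$ is smooth, connected and invariant under $\cR$.

Fix a radial $\zeta\in C_c^\infty(B(0,1/2))$ with $0\le\zeta\le1$ and $\zeta=1$ near the origin. Define
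\begin{equation}
\label{g}
g=\zeta UP\quad\mbox{in each cell},\qquad g=0\quad\mbox{elsewhere in } O.
\end{equation}
This function is smooth on $\overline{\Omega_{d,\tau}}$, invariant under $\cR$, and satisfies (A3). It is a positive constant on the boundaries of the $n$ sources and vanishes on the rest of $\partial\Omega_{d,\tau}$. Catalyst concentrations on $\Omega_{d,\tau}$ are always extended to $O$ by zero, and substrate concentrations by $g$.

\begin{theorem}
\label{t:homog}
Let $\tau\to0$ along a sequence. Let $u_\tau\ge0$ be uniformly bounded functions on $\Omega_{d,\tau}$ with $u_\tau\rightharpoonup u$ in $L^2(O)$, and let $\rho_\tau$ solve \eqref{BVP} in $\Omega_{d,\tau}$ with $u_\tau$ and \eqref{g}. Then $\rho_\tau\to\rho$ in $L^2(O)$, where $\rho=0$ in $Z$, and $\rho$ solves \eqref{cell} in each $D_i$.
\end{theorem}

\begin{proof}
The description of $\rho$ determines it uniquely, so we may pass to subsequences. Constants in this proof do not depend on $\tau$. Step 3 follows the method of \cite{CM}.

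{\it Step 1: Compactness.} Let $g_1$ be the Laplacian of $g$ away from the centers $c_i$. It is a bounded function. The function $\phi_\tau=\rho_\tau-g\in H_0^1(\Omega_{d,\tau})$ satisfies
\begin{equation}
\label{phitau}
-\Delta\phi_\tau=h_\tau:=g_1-\sigma\rho_\tau-u_\tau f(\rho_\tau)\qquad\mbox{in }\Omega_{d,\tau}.
\end{equation}
Since $h_\tau+\sigma\phi_\tau=g_1-\sigma g-u_\tau f(\rho_\tau)$ is bounded in $L^2(O)$, the functions $\phi_\tau$ are bounded in $H_0^1(O)$. We may assume that $\phi_\tau\to\phi$ weakly in $H_0^1(O)$ and strongly in $L^2(O)$. Then $\rho_\tau\to\rho:=g+\phi\ge0$, and $h_\tau\rightharpoonup h:=g_1-\sigma\rho-uf(\rho)$, in $L^2(O)$.

{\it Step 2: The wall.} As $\phi_\tau$ vanishes on $B(y_j',\tau/2)$, the rescaled Poincar\'e and trace inequalities give
\[
\int_{\partial D\cap B(y_j',2\tau)}\phi_\tau^2\,dS\le C\tau\int_{B(y_j',3\tau)}|\nabla\phi_\tau|^2\,dx.
\]
The balls on the left cover $\partial D$, and those on the right have bounded overlap. Summing over $j$ and letting $\tau\to0$, we find that $\phi=0$ on every $\partial D_i$. Therefore $\phi\in H_0^1(D_i)$ and $\phi\in H_0^1(Z)$. In $Z$, we have $\rho=\phi\ge0$ and $-\Delta\rho=h\le0$. Hence $\rho=0$ in $Z$.

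{\it Step 3: The sieve.} We work in one cell. Let $\omega_\tau=0$ in the sieve holes, let
\[
\omega_\tau(x)=1-\frac{R|S_j|}{4\pi}\left(\frac1{|x-y_j|}-\frac1\tau\right)\qquad\mbox{if } r_j\le|x-y_j|\le\tau,
\]
and let $\omega_\tau=1$ elsewhere. This function is Lipschitz, $0\le\omega_\tau\le1$, and $\int_D|\nabla\omega_\tau|^2dx=\sum_jR|S_j|=4\pi R$. Moreover $\omega_\tau\to1$ a.e., and so $\nabla\omega_\tau\rightharpoonup0$ in $L^2(D)$.

Let $w\in H^1(D)$ vanish in the sieve holes, and let $w_j$ be its mean value over $\partial B(y_j,\tau)$. Integration by parts in the annuli, where $\omega_\tau$ is harmonic, gives $\int_D\nabla\omega_\tau\cdot\nabla w\,dx=R\sum_j|S_j|w_j$. By the rescaled Poincar\'e and trace inequalities, $w_j$ differs from the mean value of $w$ over $S_j$ by at most $C\tau^{-1/2}\|\nabla w\|_{L^2(B(y_j,3\tau))}$. There are at most $4\tau^{-2}$ indices $j$. The Cauchy--Schwarz inequality thus yields
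\begin{equation}
\label{strange}
\left|\int_D\nabla\omega_\tau\cdot\nabla w\,dx-R\int_Sw\,dS\right|\le C\tau^{1/2}\|\nabla w\|_{L^2(D)}.
\end{equation}

Let $\varphi\in C_c^\infty(D\setminus\{0\})$. For small $\tau$ we may test \eqref{phitau} with $\omega_\tau\varphi$, which gives
\[
\int_Dh_\tau\omega_\tau\varphi\,dx=\int_D\omega_\tau\nabla\phi_\tau\cdot\nabla\varphi\,dx+\int_D\nabla\omega_\tau\cdot\nabla(\varphi\phi_\tau)\,dx-\int_D\phi_\tau\nabla\omega_\tau\cdot\nabla\varphi\,dx.
\]
The last integral tends to zero. Using \eqref{strange} with $w=\varphi\phi_\tau$, we obtain in the limit $\int_Dh\varphi\,dx=\langle\phi,\varphi\rangle_R$. Such functions $\varphi$ are dense in $H_0^1(D)$, and so $\phi=\cG h$.

{\it Step 4: The source.} The function $(1-\zeta)UP$ belongs to $H^2(D)\cap H_0^1(D)$, vanishes on $S$, and has the Laplacian $U\chi_B-g_1$. Hence it equals $\cG(g_1-U\chi_B)$. Substituting this into $\rho=\zeta UP+\cG h$, we arrive at \eqref{cell}.
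\end{proof}

Taking $u_\tau=u\chi_{\Omega_{d,\tau}}$, we see that \eqref{cell} has a solution for every bounded $u\ge0$.

\section{Thin Layers and the Reduced Functional}
\label{s:Layer}

From now on $\beta>2$. For $s,t\ge0$ we set
\[
k(s)=e^{-\beta/(1+s)}=e^{-\beta}e^{\beta f(s)},\qquad\Psi(t)=\int_0^1k(st)\,ds.
\]
By \eqref{boltz}, $\Psi''$ is bounded and $\Psi''(0)=\beta(\beta-2)e^{-\beta}/3>0$. We can therefore define
\begin{equation}
\label{W}
\gamma=\frac15\sup_{t\ge0}\Psi''(t)\in(0,\infty),\qquad W(t)=\frac32\gamma t^2+1-\Psi(t)\quad(t\ge0),
\end{equation}
and we put $W(t)=+\infty$ for $t<0$. The factor $1/5$ is chosen so that, on $[0,\infty)$,
\begin{equation}
\label{convex}
W \mbox{ is not convex},\qquad\mbox{but}\qquad W(t)+\gamma t^2\mbox{ is convex}.
\end{equation}

We tie the parameters of section~\ref{s:Perf} to the thickness $d$ by
\[
U=d^{-7/4},\qquad R=\sqrt\gamma\,d^{-5/4},\qquad K=e^\beta U.
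\]
Then, as $d\to0$,
\begin{equation}
\label{scales}
\frac RU=\sqrt{\gamma d},\qquad Ud^2\to0,\qquad\frac{Rd}{\log R}\to\infty.
\end{equation}
Keep $n$, the centers $c_i$ and the ball $O$ fixed, and fix $\sigma,\Me>0$ and $T\in\R$. Let
\begin{equation}
\label{Md}
m_d=e^{-\beta}|Z|,\qquad M_d=U\big(n|B|+m_d\big)-4\pi RT,\qquad\sigma_d=\frac{\sigma\Me^2}{M_d^2}.
\end{equation}
We consider the problem on $\Omega_{d,\tau}$ with the boundary value \eqref{g}, the total mass $M_d$ and the loss rate $\sigma_d$. Throughout this section, $\cE^K$, $\hat J_0$ and \eqref{cell} refer to these data. A dilation in section~\ref{s:Multi} will restore $\Me$ and $\sigma$.

As $d\to0$, we have $m_d\to m_0:=e^{-\beta}(|O|-n|B|)$ and $M_d/U\to n|B|+m_0\in(0,|O|)$. Consequently $\sigma_d\le CU^{-2}$. Also, $K\ge e^\beta M_d/|\Omega_{d,\tau}|$ if first $d$ and then $\tau$ is taken small, so that Lemmas~\ref{l:trunc} and \ref{l:exist} apply.

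Let $\Phi(s)=s\log s-s+1\ge0$. We shall use Young's inequality
\begin{equation}
\label{young}
\Phi(s)\ge\alpha s-e^\alpha+1\qquad(s\ge0,\ \alpha\in\R),\qquad\mbox{with equality if } s=e^\alpha.
\end{equation}
For $u\in\cE^K$ define
\begin{equation}
\label{E}
E_{d,\tau}[u]=\frac1{4\pi d}\int_O\left[\frac{\beta u}{U(1+\rho_u)}+\Phi\Big(\frac uU\Big)-(1-e^{-\beta})\chi_Z\right]dx.
\end{equation}
Since $f(s)=1-1/(1+s)$ and the mass is fixed,
\begin{equation}
\label{JE}
\hat J_0[u]=\mbox{constant}-\frac{4\pi Ud}\beta\,E_{d,\tau}[u].
\end{equation}
We measure the catalyst that is missing from the cores by
\[
\bt[u]=(t_1[u],\dots,t_n[u]),\qquad t_i[u]=\frac1{4\pi R}\int_{B_i}(U-u)\,dx.
\]
For $X\subseteq\R^n$, let
\[
\iota_{d,\tau}(X)=\inf\big\{E_{d,\tau}[u]:\ u\in\cE^K,\ \bt[u]\in X\big\},\qquad\inf\emptyset=+\infty.
\]

\begin{theorem}
\label{t:reduce}
Let $\mu=2\pi\gamma/m_0$, and define
\[
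\cW(\bt)=\sum_{i=1}^nW(t_i)+\mu\Big(\sum_{i=1}^nt_i-T\Big)^2\qquad\forall\bt\in\R^n.
\]
For every closed set $F\subseteq\R^n$ and every open set $Q\subseteq\R^n$,
\[
\liminf_{d\to0}\,\liminf_{\tau\to0}\,\iota_{d,\tau}(F)\ge\inf_F\cW
\qquad\mbox{and}\qquad
\limsup_{d\to0}\,\limsup_{\tau\to0}\,\iota_{d,\tau}(Q)\le\inf_Q\cW.
\]
\end{theorem}

The proof rests on two lemmas about a single cell. In both of them, $d\to0$ along a sequence, $u_d$ is a function on $D$ with $0\le u_d\le K$, and $\rho_d$ is the corresponding solution of \eqref{cell}. Constants do not depend on $d$. We put
\[
\xi_d=\frac{U-u_d}R\quad\mbox{in } B.
\]
For a function $w$ on $A$, we write $\tilde w(y,s)=w((1+sd)y)$, where $(y,s)\in\Sigma:=S\times(0,1)$. Thus
\begin{equation}
\label{stretch}
\frac1d\int_Aw\,dx=\int_0^1\!\!\int_S\tilde w(y,s)\,(1+sd)^2\,dS\,ds.
\end{equation}

\begin{lemma}
\label{l:layer}
Suppose that $\xi_d\rightharpoonup\xi$ in $L^2(B)$ and that $\int_Bu_d(1+\rho_d)^{-1}dx\le CUd$. Let $p\in H^2(B)\cap H_0^1(B)$ solve $-\Delta p=\xi$, and let $\theta=-\partial_rp$ on $S$. Then
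\[
\tilde\rho_d(y,s)\to(1-s)\,\theta(y)\qquad\mbox{in } L^1(\Sigma).
\]
In particular $\theta\ge0$ a.e.\ on $S$.
\end{lemma}

\begin{proof}
Define $p_d$ and $\theta_d$ from $\xi_d$ in the same way, and extend $p_d$ to $D$ by zero. The map $\xi\mapsto\theta$ is bounded from $L^2(B)$ to $H^{1/2}(S)$, so $\theta_d\to\theta$ strongly in $L^2(S)$. For $\vartheta\in L^2(S)$, define $\Theta_d\vartheta\in H_0^1(D)$ by
\[
\langle\Theta_d\vartheta,\varphi\rangle_R=R\int_S\vartheta\varphi\,dS\qquad\forall\varphi\in H_0^1(D).
\]
Since $\langle p_d,\varphi\rangle_R=\int_B\xi_d\varphi\,dx-\int_S\theta_d\varphi\,dS$, we have $\cG(R\xi_d\chi_B)=Rp_d+\Theta_d\theta_d$. The cell problem \eqref{cell} therefore reads
\begin{equation}
\label{split}
\rho_d=UP+Rp_d+\Theta_d\theta_d+\cG e_d,\qquad e_d=\frac{u_d}{1+\rho_d}\chi_B-u_df(\rho_d)\chi_A-\sigma_d\rho_d.
\end{equation}
The first two terms vanish in $A$. By the hypothesis, the bound $u_d\le e^\beta U$, \eqref{L2} and $\sigma_d\le CU^{-2}$, we have $\|e_d\|_{L^1(D)}\le CUd$. Lemma~\ref{l:G} and \eqref{scales} then give
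\[
\frac1d\int_A|\cG e_d|\,dx\le CUd^2\to0.
\]

It remains to treat $\Theta_d\theta_d$. If $Y$ is a spherical harmonic of degree $l$, then $(\Theta_dY)(ry)=\alpha_l\,w_l(r)Y(y)$, where $w_l(r)=r^l$ for $r\le1$,
\[
w_l(r)=\frac{(1+d)^{2l+1}r^{-l-1}-r^l}{(1+d)^{2l+1}-1}\quad\mbox{for } 1\le r\le1+d,\qquad
\alpha_l=\frac R{R+l+|w_l'(1^+)|}.
\]
As $0\le\alpha_lw_l\le1$, the maps $\vartheta\mapsto\widetilde{\Theta_d\vartheta}$ have norm at most $1$ from $L^2(S)$ to $L^2(\Sigma)$. For fixed $l$, we have $w_l(1+sd)\to1-s$ uniformly in $s$, and $d\,|w_l'(1^+)|\to1$. Since $Rd\to\infty$, it follows that $\alpha_l\to1$. These maps thus converge strongly to $\vartheta\mapsto(1-s)\vartheta$. As $\theta_d\to\theta$ in $L^2(S)$, we conclude that $\widetilde{\Theta_d\theta_d}\to(1-s)\theta$ in $L^2(\Sigma)$.
\end{proof}

The energy of one cell and its missing mass are
\[
E^{\rm c}_d[u_d]=\frac1{4\pi d}\int_D\left[\frac{\beta u_d}{U(1+\rho_d)}+\Phi\Big(\frac{u_d}U\Big)\right]dx,\qquad t[u_d]=\frac1{4\pi}\int_B\xi_d\,dx.
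\]

\begin{lemma}
\label{l:cell}
\begin{compactenum}
\item[\rm(1)] If $E_d^{\rm c}[u_d]$ is bounded, then along a subsequence $t[u_d]\to t\ge0$ and $\liminf E_d^{\rm c}[u_d]\ge W(t)$.
\item[\rm(2)] For each $t>0$ and all small $d$, there is $u_d$ with $0\le u_d\le U$ and $t[u_d]=t$, such that $E_d^{\rm c}[u_d]\to W(t)$.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) Let $\delta=\sqrt{\gamma d}$, so that $u_d/U=1-\delta\xi_d$ in $B$. Both terms of the integrand of $E_d^{\rm c}$ are nonnegative. The first one gives $\int_Bu_d(1+\rho_d)^{-1}dx\le CUd$. Since $\Phi(s)\ge e^{-\beta}(s-1)^2/2$ on $[0,e^\beta]$, the second one shows that $\xi_d$ is bounded in $L^2(B)$. Pass to a subsequence with $\xi_d\rightharpoonup\xi$. Then $t[u_d]\to t:=(4\pi)^{-1}\int_B\xi\,dx$, and Lemma~\ref{l:layer} applies.

In the core, we use \eqref{young} with $\alpha=-\delta\varphi$ for a fixed $\varphi\in L^\infty(B)$. This gives
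\[
\Phi(1-\delta\xi_d)\ge\delta^2\Big(\varphi\,\xi_d-\frac12\varphi^2\Big)-C_\varphi\delta^3.
\]
We integrate, let $d\to0$, and then let $\varphi\to\xi$ in $L^2(B)$. The result is
\begin{equation}
\label{core}
\liminf\frac1d\int_B\Phi\Big(\frac{u_d}U\Big)dx\ge\frac\gamma2\int_B\xi^2\,dx.
\end{equation}

In the layer, \eqref{young} with $\alpha=-\beta/(1+\rho_d)$ shows that the integrand of $E_d^{\rm c}$ is at least $1-k(\rho_d)$. The function $k$ is bounded and Lipschitz on $[0,\infty)$. By \eqref{stretch} and Lemma~\ref{l:layer},
\begin{equation}
\label{lay}
\frac1d\int_A\big[1-k(\rho_d)\big]\,dx\to\int_S\big[1-\Psi(\theta)\big]\,dS.
\end{equation}

To compare $\xi$ with $\theta$, let $\{Y_{lm}\}$ be an orthonormal basis of real spherical harmonics in $L^2(S)$. Green's identity gives
\[
\int_B\xi\,r^lY_{lm}\,dx=\int_S\theta\,Y_{lm}\,dS=:\theta_{lm}.
\]
For $l=0$ this says that $t$ is the mean value of $\theta$. Hence $t\ge0$ and $\theta_{00}^2=4\pi t^2$. The functions $\sqrt{2l+3}\,r^lY_{lm}$ are orthonormal in $L^2(B)$, so Bessel's inequality yields
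\begin{equation}
\label{bessel}
\int_B\xi^2\,dx\ge\sum_{l,m}(2l+3)\,\theta_{lm}^2\ge5\int_S\theta^2\,dS-8\pi t^2.
\end{equation}
We combine \eqref{core}--\eqref{bessel} and apply Jensen's inequality, which is permitted by \eqref{convex}:
\[
\liminf E_d^{\rm c}[u_d]\ge\frac1{4\pi}\int_S\big[W(\theta)+\gamma\theta^2\big]\,dS-\gamma t^2\ge W(t).
\]

(2) Let $u_d=U-3Rt$ in $B$, and define $u_d$ in $A$ by $\tilde u_d(y,s)=Uk((1-s)t)$. Then $0\le u_d\le U$ for small $d$, and
\[
\xi_d=3t,\qquad t[u_d]=t,\qquad p_d=\frac t2(1-r^2),\qquad\theta_d=t.
\]
The identity \eqref{split} holds without the hypotheses of Lemma~\ref{l:layer}. In it, $UP\ge0$ and $\Theta_d\theta_d\ge0$. By Lemma~\ref{l:G} and \eqref{L2},
\[
\cG e_d\ge-U\cG\chi_A-\sigma_d\,\cG\rho_d\ge-Ud^2-CU^{-1}\ge-\frac12
\]
for small $d$. Hence $1+\rho_d\ge[1+Rt(1-r)]/2$ in $B$. By \eqref{scales},
\begin{equation}
\label{saturated}
\frac1d\int_B\frac{u_d}{U(1+\rho_d)}\,dx\le\frac{8\pi\log(1+Rt)}{Rtd}\to0.
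\end{equation}
Lemma~\ref{l:layer} now gives $\tilde\rho_d\to(1-s)t$ in $L^1(\Sigma)$. By \eqref{stretch} and the case of equality in \eqref{young}, the contribution of $A$ to $E_d^{\rm c}[u_d]$ tends to $1-\Psi(t)$. By \eqref{saturated}, the contribution of $B$ is
\[
\frac{|B|}{4\pi d}\,\Phi\big(1-3t\sqrt{\gamma d}\,\big)+o(1)\to\frac32\gamma t^2.
\]
The sum of the two limits is $W(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:reduce}]
Let $\mathcal K_d$ be the set of measurable functions $u$ on $O$ with $0\le u\le K$ and $\int_Ou\,dx=M_d$. For $u\in\mathcal K_d$, define $E_d[u]$ by \eqref{E}, with $\rho_u$ replaced by the limit $\rho$ described in Theorem~\ref{t:homog}. Since $\rho=0$ in $Z$ and $\beta s+\Phi(s)-(1-e^{-\beta})=e^{-\beta}\Phi(e^\beta s)$, we have
\begin{equation}
\label{sum}
E_d[u]=\sum_{i=1}^nE_d^{\rm c}\big[u|_{D_i}\big]+E_d^Z[u],\qquad
E_d^Z[u]=\frac{e^{-\beta}}{4\pi d}\int_Z\Phi\Big(\frac{e^\beta u}U\Big)dx.
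\end{equation}
Every term here is nonnegative.

{\it Step 1: The region outside the cells.} Let $u_d\in\mathcal K_d$ and suppose that $\bt[u_d]\to\bt$. The layers carry a mass of at most $CUd$. By \eqref{Md} and \eqref{scales}, the mean value of $e^\beta u_d/U$ over $Z$ is
\begin{equation}
\label{mean}
\frac1{Um_d}\int_Zu_d\,dx=1+\frac{4\pi\sqrt{\gamma d}}{m_d}\Big(\sum_it_i-T+o(1)\Big).
\end{equation}
Jensen's inequality and the expansion $\Phi(1+x)=x^2/2+o(x^2)$ give
\begin{equation}
\label{EZ}
\liminf E_d^Z[u_d]\ge\mu\Big(\sum_it_i-T\Big)^2.
\end{equation}
If $u_d$ is constant on $Z$, then $E_d^Z[u_d]$ converges to the right-hand side.

{\it Step 2: The lower bound.} We may assume that the iterated lower limit is finite. Choose a sequence $d\to0$ that realizes it. For each such $d$, choose a sequence $\tau\to0$ and functions $u_\tau\in\cE^K$ with
\[
\bt[u_\tau]\in F,\qquad E_{d,\tau}[u_\tau]\to\liminf_{\tau\to0}\iota_{d,\tau}(F),\qquad u_\tau\rightharpoonup u_d\mbox{ in } L^2(O).
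\]
Then $u_d\in\mathcal K_d$ and $\bt[u_d]\in F$. The integral of the first term in \eqref{E} converges by Theorem~\ref{t:homog}, and that of the second is weakly lower semicontinuous. Therefore $E_d[u_d]\le\liminf_{\tau\to0}\iota_{d,\tau}(F)$.

In particular $E_d[u_d]$ is bounded. By \eqref{sum} and Lemma~\ref{l:cell}(1), applied to each cell in turn, there is a subsequence along which $\bt[u_d]\to\bt\in F$ and $\liminf E_d^{\rm c}[u_d|_{D_i}]\ge W(t_i)$ for all $i$. With \eqref{EZ} we obtain $\liminf E_d[u_d]\ge\cW(\bt)\ge\inf_F\cW$.

{\it Step 3: The upper bound.} The function $\cW$ is continuous on $[0,\infty)^n$ and infinite elsewhere. It is thus enough to bound the iterated upper limit by $\cW(\bt)$ for each $\bt\in Q\cap(0,\infty)^n$. Define $u_d$ in $D_i$ by Lemma~\ref{l:cell}(2) with $t=t_i$. In $Z$, let $u_d$ be the constant that makes the total mass equal to $M_d$. The computation \eqref{mean} shows that this constant is $(1+o(1))e^{-\beta}U$. So, for small $d$, we have $u_d\in\mathcal K_d$, $u_d\le U$ and $\bt[u_d]=\bt$. By Lemma~\ref{l:cell}(2) and Step 1, $E_d[u_d]\to\cW(\bt)$.

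For fixed $d$, let $u_\tau$ be the multiple of $u_d\chi_{\Omega_{d,\tau}}$ that has mass $M_d$. The factor tends to $1$ as $\tau\to0$. Hence $u_\tau\to u_d$ in $L^2(O)$, and for small $\tau$ we have $u_\tau\in\cE^K$ and $\bt[u_\tau]\in Q$. By Theorem~\ref{t:homog}, $E_{d,\tau}[u_\tau]\to E_d[u_d]$. Thus $\limsup_{\tau\to0}\iota_{d,\tau}(Q)\le E_d[u_d]$, and we let $d\to0$.
\end{proof}

\section{Multiple Maximizers and Symmetry Breaking}
\label{s:Multi}

\begin{theorem}
\label{t:main}
Let $f(s)=s/(1+s)$. Let $\beta>2$, $\sigma>0$ and $\Me>0$, and let $n\ge2$ be an integer. There exist
\begin{compactitem}
\item a domain $\Omega$, which is an open ball in $\R^3$ with finitely many disjoint closed balls inside it removed;
\item a nonnegative $g\in C^\infty(\overline\Omega)$, equal to one positive constant on the boundaries of $n$ of these balls and to zero on the rest of $\partial\Omega$;
\item numbers $\ve_0>0$ and $\delta_0>0$,
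\end{compactitem}
such that $\Omega$ and $g$ are invariant under a rotation $\cR$ of order $n$, and the following holds. For each $\ve\in[0,\ve_0]$, the functional $\hat J_\ve:\cE_\ve\to\R$ has $2^n$ distinct local maximizers with these properties:
\begin{compactenum}
\item[\rm(1)] Exactly $n$ of them are global maximizers.
\item[\rm(2)] Every $L^1(\Omega)$-continuous path in $\cE_\ve$ that joins two of them contains a point at which $\hat J_\ve$ is smaller, by at least $\delta_0$, than at each of the $2^n$ local maximizers.
\end{compactenum}
Moreover, no global maximizer of $\hat J_\ve$ is invariant under any of $\cR,\dots,\cR^{n-1}$.
\end{theorem}

We first locate the two states of a cell.

\begin{lemma}
\label{l:wells}
There are $\lambda,c\in\R$ such that $V(t)=W(t)-\lambda t-c$ is nonnegative, tends to $+\infty$ as $t\to\infty$, and has at least two but only finitely many zeros.
\end{lemma}

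\begin{proof}
Let $W^{**}$ be the supremum of the affine functions that lie below $W$. Since $W\ge0$, this is a finite convex function on $[0,\infty)$. By \eqref{convex}, there is $t_0>0$ with $W^{**}(t_0)<W(t_0)$. Let $\lambda t+c$ be a supporting line of $W^{**}$ at $t_0$. Then $V\ge0$, $V(t_0)>0$, and $V$ grows quadratically.

If $V$ had no zero in $[t_0,\infty)$, then for a small $\eta>0$ we would have $V(t)\ge\eta(t-t_0+\eta)$ for all $t$. This would give $W^{**}(t_0)\ge\lambda t_0+c+\eta^2$, which is false. The same argument with $\eta(t_0-t+\eta)$ gives a zero in $[0,t_0]$. Finally, the restriction of $V$ to $[0,\infty)$ extends to a nonconstant real-analytic function on $(-1,\infty)$, and the zeros of $V$ lie in a compact subset of $[0,\infty)$. So there are finitely many.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The parameters are chosen in the order $O$, $T$, $d$, $\tau$, $\ve_0$.

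{\it Step 1: The wells of the reduced functional.} Let $a<b$ be the two smallest zeros of $V$. Choose $r_0>0$ so that the intervals $[a-r_0,a+r_0]$ and $[b-r_0,b+r_0]$ are disjoint and contain no other zero. Let $V_*>0$ be the least value of $V$ at their four endpoints; recall that $V=+\infty$ on $(-\infty,0)$.

Take the ball $O$ so large that $\mu=2\pi\gamma/m_0$ satisfies $\mu n^2(b-a)^2<V_*$. Let $T_0=(n-1)a+b$ and $T=T_0+\lambda/(2\mu)$. Expanding the square, we find a constant $C_0$ such that
\[
\cW_0(\bt):=\cW(\bt)-C_0=\sum_{i=1}^nV(t_i)+\mu\Big(\sum_{i=1}^nt_i-T_0\Big)^2.
\]
Let $\mathcal P=\{a,b\}^n$, and let $\mathcal P_1$ consist of the $n$ elements of $\mathcal P$ with exactly one entry equal to $b$. At a zero of $\cW_0$, each $t_i-a$ is either $0$ or at least $b-a$, and these numbers add up to $b-a$. Hence the set of zeros of $\cW_0$ is $\mathcal P_1$.

For $z\in\mathcal P$, let $Q_z$ be the open cube with center $z$ and side $2r_0$. These cubes have disjoint closures. Set
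\[
F_0=\R^n\setminus\bigcup_{z\in\mathcal P_1}Q_z,\qquad F_1=\bigcup_{z\in\mathcal P}\partial Q_z,\qquad w_*=\max_{z\in\mathcal P}\cW_0(z).
\]
Then $w_*\le\mu n^2(b-a)^2<V_*\le\inf_{F_1}\cW_0$. Also $\inf_{F_0}\cW_0>0$, because $\cW_0$ is lower semicontinuous and coercive and has no zero in the closed set $F_0$. Fix $\kappa>0$ with
\[
\inf_{F_0}\cW_0>2\kappa\qquad\mbox{and}\qquad\inf_{F_1}\cW_0>w_*+2\kappa.
\]

{\it Step 2: Choice of the domain and of $\ve_0$.} We apply Theorem~\ref{t:reduce} to $F_0$, $F_1$ and the finitely many cubes $Q_z$. It allows us to fix a small $d$, and then a small $\tau$, such that $K\ge e^\beta M_d/|\Omega_{d,\tau}|$ and
\begin{gather*}
\iota_{d,\tau}(F_0)>C_0+2\kappa,\qquad\iota_{d,\tau}(F_1)>C_0+w_*+2\kappa,\\
\iota_{d,\tau}(Q_z)<C_0+\cW_0(z)+\kappa\qquad\forall z\in\mathcal P.
\end{gather*}
Until Step 5 we work on $\Omega_{d,\tau}$ with the data $M_d$ and $\sigma_d$. By \eqref{JE}, there is a constant $C_1$ such that the functional
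\[
I_\ve[u]=C_1-\frac\beta{4\pi Ud}\,\hat J_\ve[u]\qquad(u\in\cE_\ve)
\]
satisfies $I_0=E_{d,\tau}-C_0$ on $\cE^K$. Since $I_\ve\ge I_0$, we have for all $\ve\ge0$ and $u\in\cE^K\cap\cE_\ve$ that
\begin{equation}
\label{low}
I_\ve[u]>2\kappa\quad\mbox{if }\bt[u]\in F_0,\qquad I_\ve[u]>w_*+2\kappa\quad\mbox{if }\bt[u]\in F_1.
\end{equation}
By Lemma~\ref{l:exist}(2), for each $z\in\mathcal P$ there is $v_z\in\cE^K\cap H^1(\Omega_{d,\tau})$ with $\bt[v_z]\in Q_z$ and $I_0[v_z]<\cW_0(z)+\kappa$. We can therefore choose $\ve_0>0$ such that
\begin{equation}
\label{up}
I_\ve[v_z]<\cW_0(z)+\kappa\qquad\forall z\in\mathcal P,\quad\forall\ve\in[0,\ve_0].
\end{equation}
Fix $\ve$ in this range.

{\it Step 3: Local maximizers and barriers.} By Lemma~\ref{l:exist}(1), $I_\ve$ has a minimizer $u_z$ in the set $\{u\in\cE^K\cap\cE_\ve:\bt[u]\in\overline{Q_z}\}$. By \eqref{up},
\begin{equation}
\label{uz}
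I_\ve[u_z]<\cW_0(z)+\kappa\le w_*+\kappa.
\end{equation}
Hence $\bt[u_z]\in Q_z$ by \eqref{low}, and the $2^n$ functions $u_z$ are distinct. If $u\in\cE_\ve$ is close enough to $u_z$ in $L^1$, then $\Pi u$ is close to $\Pi u_z=u_z$, so that $\bt[\Pi u]\in Q_z$. Lemma~\ref{l:trunc} gives $I_\ve[u]\ge I_\ve[\Pi u]\ge I_\ve[u_z]$. Thus $u_z$ is a local maximizer of $\hat J_\ve$.

Along an $L^1$-continuous path from $u_z$ to $u_{z'}$ with $z'\ne z$, the point $\bt[\Pi u]$ moves continuously and must cross $\partial Q_z$. At the crossing, $I_\ve[u]\ge I_\ve[\Pi u]>w_*+2\kappa$. In view of \eqref{uz}, this proves (2) with $\delta_0=4\pi Ud\kappa/\beta$.

{\it Step 4: Global maximizers.} By \eqref{up} with $z\in\mathcal P_1$, the minimum of $I_\ve$ over $\cE_\ve$ is less than $\kappa$. If $z\notin\mathcal P_1$, then $Q_z\subset F_0$, and \eqref{low} shows that $u_z$ is not a global maximizer.

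Let $u$ be any global maximizer; there is one by Lemma~\ref{l:exist}(1). Then $\Pi u$ is also a global maximizer, and \eqref{low} shows that $\bt[\Pi u]\in Q_z$ for some $z\in\mathcal P_1$. For this $z$, the function $u_z$ is a global maximizer. Composition with $\cR$ preserves $\hat J_\ve$ and permutes the entries of $\bt[\,\cdot\,]$ cyclically. The values $I_\ve[u_z]$ with $z\in\mathcal P_1$ are therefore all equal, which proves (1). A nontrivial cyclic permutation moves each $Q_z$ with $z\in\mathcal P_1$ to a different cube. So $\Pi u$ is not invariant under any of $\cR,\dots,\cR^{n-1}$. Since $\Pi$ commutes with $\cR$, neither is $u$.

{\it Step 5: Dilation.} Let $\ell=\Me/M_d$ and $\Omega=\ell\,\Omega_{d,\tau}$, and replace $g$ by $g(\cdot/\ell)$. The map $u\mapsto\ell^{-2}u(\cdot/\ell)$ is a bijection from the concentrations of mass $M_d$ on $\Omega_{d,\tau}$ to those of mass $\Me$ on $\Omega$. It sends $\rho_u$ to $\rho_u(\cdot/\ell)$, which solves \eqref{BVP} with the loss rate $\ell^{-2}\sigma_d=\sigma$; cf.\ \eqref{Md}. The functional \eqref{Jhat} on $\Omega$, with the same $\beta$ and the gradient coefficient $\ell^4\ve$, takes at the image of $u$ the value
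\[
\ell\,\hat J_\ve[u]+\frac2\beta\,\Me\log\ell.
\]
All the assertions thus carry over to $\Omega$, with $\ell^4\ve_0$ and $\ell\delta_0$ in place of $\ve_0$ and $\delta_0$.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} shows that the constant $1/2$ in \eqref{half} is the best one that holds for all $\Omega$ and $g$, even when $\sigma$ and $\Me$ are prescribed. With a smaller constant, the proof of Theorem~\ref{t:unique} would give uniqueness for some $\beta>2$.
\end{remark}

\end{document}
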